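# The Exact Limiting Decay Rate of Order-Reduced Finite Differences for Magnetizable Piezoelectric Beams and Boundary-Damped Wave Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order-Reduced Finite Differences (ORFD) are used to design boundary feedback for magnetizable piezoelectric beams because they appear to retain the decay rate of the partial differential equation (PDE). This paper determines the rate that they actually retain. We consider any number of coupled one-dimensional waves, clamped at one end and damped at the other through a symmetric nonnegative gain matrix. The principal coefficients are $C^1$ and satisfy a diagonalizability condition, which is automatic for constant coefficients or distinct speeds. As the uniform mesh size $h$ tends to zero, the decay rate of the semi-discrete scheme converges to the smaller of the PDE rate and an explicit number given by one matrix inequality. Unless the travel times satisfy an integer relation with odd coefficient sum, this limit is the PDE rate, and optimal discrete amplifiers accumulate only at optimal amplifiers of the PDE. The exception does occur: no beam stabilized by the voltage feedback alone has a uniformly exponentially stable ORFD model. A vanishing numerical viscosity $\epsilon_h$ restores the PDE rate throughout this class if and only if $\epsilon_h/h^{4/3}\to\infty$.

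## I. Introduction

Piezoelectric beams convert between mechanical and electrical energy, and so serve as both sensors and actuators. When magnetic effects are retained, a beam carries two strongly coupled waves with different speeds. Its feedback amplifiers are tuned in practice on a reduced model, so the design is only as reliable as the decay rate of that model.

Consider a beam of length $L$, clamped at $x=0$. Its longitudinal displacement $v$ and total charge $p$ satisfy [1], [2]

$$
\begin{aligned}
&\rho v_{tt}-\alpha v_{xx}+\gamma\beta p_{xx}=0,\qquad \mu p_{tt}-\beta p_{xx}+\gamma\beta v_{xx}=0,\qquad (v,p)(0,t)=0,\\
&(\alpha v_x-\gamma\beta p_x)(L,t)=-\xi_1v_t(L,t),\qquad (\beta p_x-\gamma\beta v_x)(L,t)=-\xi_2p_t(L,t).
\end{aligned}\tag{1}
$$

The material constants are positive, $\alpha>\gamma^2\beta$, and $\xi_1,\xi_2\ge0$ are the sensor feedback amplifiers. The system is exponentially stable when both amplifiers are positive [1], [3]. For special materials, one amplifier suffices.

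**Theorem 1** ([2]). *If the ratio of the two wave speeds of (1) is a ratio of integers of opposite parity, then (1) is exponentially stable with $\xi_1=0$ and a suitable $\xi_2>0$.*

We treat (1) as a special case of the following system for $u(x,t)\in\mathbb C^n$:

$$
Mu_{tt}-F_x+S^\top F+Pu=0,\quad F=K(u_x+Su),\qquad u(0,t)=0,\quad F(L,t)=-Du_t(L,t).\tag{2}
$$

All matrices are real. Here $M(x)$ and $K(x)$ are $C^1$, symmetric and positive definite, $S(x)$ and $P(x)=P(x)^\top\ge0$ are continuous, and $D=D^\top\ge0$ is the gain matrix. This class also contains nonuniform Timoshenko beams and stacks of elastically bonded layers in longitudinal motion. We assume the following throughout.

**(H)** There are a real invertible $T\in C^1([0,L])$ and $\Lambda=\operatorname{diag}(\zeta_1,\dots,\zeta_n)>0$ such that
$$T^\top MT=\Lambda,\qquad T^\top KT=\Lambda^{-1}.$$
For each pair $k,l$, either $\zeta_k\equiv\zeta_l$ or $\zeta_k\ne\zeta_l$ almost everywhere.

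The wave speeds are $1/\zeta_k$. Condition (H) holds whenever their multiplicities are constant, and in particular for (1) and for $n=1$.

The energy
$$E(t)=\frac12\int_0^L\big[\langle Mu_t,u_t\rangle+\langle K^{-1}F,F\rangle+\langle Pu,u\rangle\big]dx$$
satisfies $\dot E=-\langle Du_t(L),u_t(L)\rangle$. The generator $\mathcal A$ of (2) has compact resolvent, and $0$ is not an eigenvalue. Define
$$\sigma=-\sup\{\Re\lambda:\lambda\in\operatorname{spec}\mathcal A\}\in[0,\infty].$$
The best exponential decay rate of $E$ is $2\sigma$ (see Remark 1).

Let $h=L/N$. For nodal values $u_0,\dots,u_N$ and $1\le j\le N$, put
$$\bar u_j=\tfrac12(u_j+u_{j-1}),\qquad \delta u_j=\tfrac1h(u_j-u_{j-1}),\qquad e(u)_j=\delta u_j+S_j\bar u_j .$$
A subscript $j$ on a coefficient denotes its value at the midpoint $(j-\frac12)h$. On vectors with $u_0=\phi_0=0$, define
$$\mathfrak m_h(u,\phi)=h\sum_j\langle M_j\bar u_j,\bar\phi_j\rangle,\qquad \mathfrak k_h(u,\phi)=h\sum_j\big[\langle K_je(u)_j,e(\phi)_j\rangle+\langle P_j\bar u_j,\bar\phi_j\rangle\big].$$
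The scheme is

$$
\mathfrak m_h(\ddot u,\phi)+\mathfrak k_h(u+\epsilon_h\dot u,\phi)+\langle D\dot u_N,\phi_N\rangle=0\quad\text{for all }\phi,\tag{3}
$$

where $\epsilon_h\ge0$ is an optional numerical viscosity. For $\epsilon_h=0$, this is the ORFD scheme of [6] used in [1], also known as the mixed finite element or box scheme [4], [5], [9]. Let $\mathcal A_h$ be its generator, acting on $(u,V)=(u,\dot u)$, and put
$$\|(u,V)\|^2=2E_h=\mathfrak k_h(u,u)+\mathfrak m_h(V,V),\qquad \sigma_h=-\max\Re\operatorname{spec}\mathcal A_h.$$

Standard finite differences and finite elements lose uniform exponential stability as $h\to0$ [4]. The usual remedies are filtering [10] and a viscosity of order $h^2$ [11]. ORFD needs neither for the wave equation [6]. For variable coefficients, mesh-independent lower bounds on the decay rate are proved by multipliers in [7], [8], under restrictions on the derivatives of the coefficients. Uniformly observable nodal schemes for one constant-coefficient wave are classified in [9]. For bounded damping operators, the best decay rate can be approximated by spectral projection [12].

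None of these results identifies $\lim\sigma_h$ for (2). Özer, Aydın and Emran [1] report the observation that ORFD retains the decay rate of the PDE. They leave open the optimal design of amplifiers for the discrete model and the extension to general systems with several boundary dampers. Convergence of optimal designs cannot be taken for granted, as the spillover phenomenon of [13] shows.

This paper answers these questions for (2). Let
$$\tau=\operatorname{diag}(\tau_1,\dots,\tau_n)=\int_0^L\Lambda\,dx,\qquad \widehat D=T(L)^\top DT(L)$$
be the matrices of travel times and of normalized gains. Using the order of symmetric matrices, define

$$
\sigma^-=\sup\{s\ge0:\tanh(s\tau)\le\widehat D\},\qquad \sigma^+=\sup\{s>0:\widehat D\le\coth(s\tau)\}.\tag{4}
$$

The main result, Theorem 2, states that under (H) the ORFD scheme satisfies

$$
\boxed{\ \lim_{h\to0}\sigma_h=\min\{\sigma,\sigma^-\}\ }
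$$

and that every smaller rate holds with a mesh-independent constant. The term $\sigma^-$ comes from numerical dispersion. On every fine mesh, some frequency brings all round-trip phases close to $\pi$ simultaneously, even if the PDE forbids this. For the beam (1), it follows that ORFD retains the decay rate for all amplifiers exactly when the material is not one of those in Theorem 1. Section III also gives the sharp amount of viscosity that removes the defect, and Section IV treats optimal amplifiers.

Several of the ideas used are classical. The high-frequency decoupling of hyperbolic systems goes back to [14], and the role of rationally dependent travel times is familiar from the Hale–Silkowski theory of difference equations [15]. Uniform resolvent estimates for approximations were developed in [16]. The phase error $h^2\omega^3$ at frequency $\omega$ is the pollution term of [17], and the associated scale $h^{-2/3}$ appears in the filtering results of [18].

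## II. Exact Decay Rate Result

In this section, $h$ is small and $\epsilon=\epsilon_h\to0$. The gain in (3) may be any symmetric $D_h\ge0$ with $D_h\to D$, while $\sigma$, $\sigma^\pm$ and $\widehat D$ refer to $D$. The constants $C,c>0$ do not depend on the mesh or the frequency, and $\|r\|_h^2=h\sum_j|r_j|^2$. The discrete Gronwall inequality gives

$$
\max_j|u_j|\le C\|e(u)\|_h,\qquad c\|e(u)\|_h^2\le\mathfrak k_h(u,u)\le C\|e(u)\|_h^2.\tag{5}
$$

The equation $(\lambda-\mathcal A_h)(u,V)=(f,g)$ reads

$$
\lambda u-V=f,\qquad \mathfrak m_h(\lambda V-g,\phi)+\mathfrak k_h(u+\epsilon V,\phi)+\langle D_hV_N,\phi_N\rangle=0.\tag{6}
$$

To write it as a recursion, set $\kappa=-\epsilon\lambda^2/(1+\epsilon\lambda)$ and
$$B=\begin{bmatrix}0&K^{-1}\\M&0\end{bmatrix},\qquad G=\begin{bmatrix}-S&\kappa K^{-1}\\(\lambda^{-1}+\epsilon)P&S^\top\end{bmatrix}.$$

**Lemma 1.** *Let $|\lambda|\ge c$ and $|\epsilon\lambda|\le\frac12$. If (6) holds, there are $F_0,\dots,F_N$ such that $y_j=(V_j,F_j)$ satisfies*

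$$
\delta y_j=(\lambda B_j+G_j)\bar y_j+r_j,\tag{7}
$$

*with $V_0=0$, $F_N+D_hV_N=0$, and*
$$\|r\|_h\le C\|(f,g)\|,\qquad \|(u,V)\|\le C\big(\|\bar y\|_h+\|(f,g)\|\big).$$
*Conversely, if this boundary value problem has a nonzero solution with $r=0$, then $\lambda$ is an eigenvalue of $\mathcal A_h$.*

*Proof.* Put $\Sigma_j=K_je(u+\epsilon V)_j$. Define $F$ by $F_N=-D_hV_N$ and
$$\delta F_j=M_j(\lambda\bar V_j-\bar g_j)+S_j^\top\Sigma_j+P_j(\bar u_j+\epsilon\bar V_j).$$
Summation by parts gives
$$h\sum_j\big[\langle\delta F_j,\bar\phi_j\rangle+\langle\bar F_j,\delta\phi_j\rangle\big]=\langle F_N,\phi_N\rangle.$$
Hence the second equation in (6) is equivalent to $\sum_j\langle\Sigma_j-\bar F_j,\delta\phi_j\rangle=0$ for all $\phi$, that is, to $\bar F=\Sigma$. The first equation then gives
$$(1+\epsilon\lambda)e(u)=K^{-1}\bar F+\epsilon e(f),\qquad e(V)=(\lambda+\kappa)K^{-1}\bar F-\frac{e(f)}{1+\epsilon\lambda}.$$
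This proves (7) with $r=\big(-e(f)/(1+\epsilon\lambda),\ \lambda^{-1}P\bar f-M\bar g\big)$, and the estimates follow from (5).

For the converse, take $u=V/\lambda$ and reverse the steps. Here $V\neq0$, because $V=0$ forces $\bar F=0$ and $F_N=0$, hence $F=0$. ∎

For $b\in\mathbb C^n$, solve (7) with $r=0$ and $y_0=(0,T(0)^{-\top}b)$. Define
$$X_h(\lambda)b=T(L)^\top(F_N+D_hV_N),\qquad\chi_h=\det X_h.$$
Define $X$ and $\chi$ in the same way from $y'=(\lambda B+G)y$, with $\epsilon=0$ and gain $D$. The zeros of $\chi$ in $\mathbb C\setminus\{0\}$ are the eigenvalues of $\mathcal A$. Since (7) is the implicit midpoint rule,

$$
\chi_h\to\chi\quad\text{locally uniformly on }\mathbb C\setminus\{0\}.\tag{8}
$$

The next estimate holds at all frequencies.

**Lemma 2.** *Let $\lambda=i\omega+z$ with $\omega\ge0$, and put $\nu_h=\omega h/2$. Suppose that $z$ and $G$ remain bounded. Then (7) is uniquely solvable from either end, and*
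$$\max_j|y_j|+(1+\nu_h)\|\bar y\|_h\le C\big(\min\{|y_0|,|y_N|\}+\|r\|_h\big).$$

*Proof.* By (H), $B\mathcal T=\mathcal TZ$, where
$$\mathcal T=\begin{bmatrix}T&T\\T^{-\top}&-T^{-\top}\end{bmatrix},\qquad Z=\operatorname{diag}(\Lambda,-\Lambda).$$
Extend $\mathcal T$ as a $C^1$ function slightly to the left of $0$. Put $w_j=\mathcal T_j^{-1}y_j$ for $0\le j\le N$, and
$$W=\mathcal T^{-1}\mathcal T',\qquad Q=zZ+\mathcal T^{-1}G\mathcal T,\qquad Y=i\nu_hZ+\tfrac h2Q.$$
With $J_j=\mathcal T_j^{-1}\mathcal T_{j-1}=I-hW_j+o(h)$, equation (7) becomes
$$(I-Y_j)w_j=(I+Y_j)J_jw_{j-1}+h\mathcal T_j^{-1}r_j.$$

The matrix $\Gamma=(I-i\nu_hZ)^{-1}$ has norm at most $C/(1+\nu_h)$. By a Neumann series, so does
$$(I-Y)^{-1}=\Gamma+\tfrac h2\Gamma Q\Gamma+O(h^2).$$
The matrix $U=2\Gamma-I=\exp(2i\arctan(\nu_hZ))$ is diagonal and unitary, and $U^{-1}\Gamma=\Gamma^*$. Since $(I-Y)^{-1}(I+Y)=2(I-Y)^{-1}-I$, we obtain, uniformly in $j$ and $\omega$,

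$$
w_j=U_j\big(I+hH_j+o(h)\big)w_{j-1}+O(h|r_j|),\qquad H=\Gamma^*Q\Gamma-W.\tag{9}
$$

Gronwall's inequality, applied in either direction, bounds $\max_j|y_j|$. The bound on $\bar y$ follows from
$$\mathcal T_j^{-1}\bar y_j=(I-Y_j)^{-1}\big(J_jw_{j-1}+\tfrac h2\mathcal T_j^{-1}r_j\big).\qquad∎$$

For diagonal $\Xi$ and $\nu\ge0$, define
$$\Delta(\Xi)=\det(\cosh\Xi+\widehat D\sinh\Xi),\qquad \vartheta(\nu)=\int_0^L\arctan(\nu\Lambda)\,dx,\qquad \tau^\nu=\int_0^L\Lambda(I+\nu^2\Lambda^2)^{-1}dx.$$
Note that $0<\tau^\nu\le\tau^0=\tau$. The phase accumulated across the mesh is

$$
\Theta_h(\omega):=2\sum_{j=1}^N\arctan(\nu_h\Lambda_j)=\frac2h\vartheta(\nu_h)+o(1)=\omega\tau+O(h^2\omega^3)+o(1).\tag{10}
$$

This holds uniformly for bounded $\nu_h$, because the midpoint rule has error $o(h)$ on $C^1$ functions.

**Lemma 3.** *Let $\Theta$ be real and diagonal. Suppose that $h\to0$ and*
$$\omega\to\infty,\qquad \nu_h\to\nu<\infty,\qquad \epsilon\omega^2/2\to\eta<\infty,\qquad e^{i\Theta_h(\omega)}\to e^{i\Theta}.$$
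*Then, locally uniformly in $z\in\mathbb C$,*

$$
\chi_h(i\omega+z)\to\Delta\big(i\Theta+(z+\eta)\tau^\nu\big).\tag{11}
$$

*Likewise, if $\omega\to\infty$ and $e^{i\omega\tau}\to e^{i\Theta}$, then, locally uniformly,*

$$
\chi(i\omega+z)\to\Delta(i\Theta+z\tau).\tag{12}
$$

*Proof.* It suffices to consider points $z_h\to z$. Then $\kappa\to2\eta$ and $\lambda^{-1}+\epsilon\to0$. Hence $H$ in (9) converges uniformly to a continuous function, which we again denote by $H$. Put $\Pi_j=U_j\cdots U_1$ and $w_j=\Pi_jq_j$. For $r=0$,
$$q_j=\big(I+h\Pi_{j-1}^{-1}H_j\Pi_{j-1}+o(h)\big)q_{j-1},\qquad q_0\to\tfrac12(b,-b).$$

*Step 1: averaging.* Let $H^0$ consist of the entries $H_{kl}$ with $Z_{kk}\equiv Z_{ll}$, the others being replaced by zero. Conjugation by $\Pi_{j-1}$ fixes $H^0$. It multiplies any other entry by a factor $e^{i\varphi_{j-1}}$, where
$$\varphi_j-\varphi_{j-1}=\psi_j,\qquad \psi=2\arctan(\nu_hZ_{ll})-2\arctan(\nu_hZ_{kk}).$$
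On a compact interval where $Z_{kk}\ne Z_{ll}$,
$$|e^{i\psi}-1|=2\nu_h|Z_{ll}-Z_{kk}|\,|\Gamma_{kk}\Gamma_{ll}|\ge c\nu_h,\qquad|\psi'|\le C\nu_h.$$
Thus $(e^{i\psi}-1)^{-1}$ has $C^1$ norm at most $C/\nu_h$ there. Write
$$e^{i\varphi_{j-1}}=\frac{e^{i\varphi_j}-e^{i\varphi_{j-1}}}{e^{i\psi_j}-1}$$
and sum by parts. Over any run of consecutive midpoints in this interval,
$$\Big|h\sum_je^{i\varphi_{j-1}}\Big|\le \frac{Ch}{\nu_h}=\frac{2C}{\omega}\to0.$$

By (H), finitely many such intervals cover $[0,L]$ up to arbitrarily small measure. Approximating $H$ by step functions, we get
$$\max_{1\le N'\le N}\Big\|h\sum_{j\le N'}\big(\Pi_{j-1}^{-1}H_j\Pi_{j-1}-H_j^0\big)\Big\|\to0.$$
Since $|q_j|\le C$ and $|q_j-q_{j-1}|\le Ch$, a second summation by parts gives
$$q_{N'}=q_0+h\sum_{j\le N'}H_j^0q_{j-1}+o(1)$$
uniformly in $N'$. By Gronwall's inequality, $q_N\to q(L)$, where $q'=H^0q$ and $q(0)=\frac12(b,-b)$.

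*Step 2: the averaged system.* Write $\operatorname{sk}A=\frac12(A-A^\top)$. Direct multiplication shows that both diagonal $n\times n$ blocks of $W$ equal $\operatorname{sk}(T^{-1}T')$. The diagonal blocks of $\lim\mathcal T^{-1}G\mathcal T$ are $-\operatorname{sk}(T^{-1}ST)\pm\eta\Lambda$. On the retained entries, $\Gamma^*_{kk}\Gamma_{ll}\to(1+\nu^2Z_{kk}^2)^{-1}$, which is the same for both blocks. Therefore
$$H^0=\operatorname{diag}(\Omega,\Omega)+(z+\eta)Z(I+\nu^2Z^2)^{-1},$$
where $\Omega$ is real and skew-symmetric, and $\Omega_{kl}=0$ unless $\zeta_k\equiv\zeta_l$.

The solution of $\Psi'=\Omega\Psi$, $\Psi(0)=I$, has determinant one and commutes with every $\Lambda(x)$. With $\Xi=i\Theta+(z+\eta)\tau^\nu$, it follows that
$$w_N\to\tfrac12\big(e^{\Xi}\Psi(L)b,\,-e^{-\Xi}\Psi(L)b\big).$$
Hence $X_h\to(\cosh\Xi+\widehat D\sinh\Xi)\Psi(L)$, which proves (11).

*Step 3: the PDE.* Take $\epsilon=0$ and $D_h=D$. For each $\omega$, use (8) to choose $h\le\omega^{-2}$ such that $|\chi_h-\chi|\le1/\omega$ on $|\lambda-i\omega|\le\omega/2$. Then (10) and (11), with $\nu=\eta=0$, give (12). ∎

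**Lemma 4.** *Let $\tau$ be any positive diagonal matrix, define $\sigma^\pm$ by (4), and let $\Theta$ be real and diagonal.*

*(a) If $0<s<\min\{\sigma^-,\sigma^+\}$ and $\Xi$ is diagonal with $\Re\Xi\ge-s\tau$, then $\Delta(\Xi)\neq0$.*

*(b) If $\sigma^-<\infty$ and $\cos\Theta=0$, then $\Delta(i\Theta-\sigma^-\tau)=0$. If $\sigma^+<\infty$, then $\Delta(-\sigma^+\tau)=0$.*

*(c) The function $z\mapsto\Delta(i\Theta+z\tau)$ is not identically zero.*

*Proof.* With the symmetric reflection matrix $R=2(I+\widehat D)^{-1}-I$,
$$2(\cosh\Xi+\widehat D\sinh\Xi)=(I+\widehat D)e^{\Xi}\big(I+e^{-\Xi}Re^{-\Xi}\big).$$
Letting $z\to+\infty$ proves (c).

In (a), we have $\tanh(s\tau)<\widehat D<\coth(s\tau)$. Adding $I$ and inverting gives $-e^{-2s\tau}<R<e^{-2s\tau}$. Hence $\|e^{-\Xi}Re^{-\Xi}\|\le\|e^{s\tau}Re^{s\tau}\|<1$.

In (b), the two matrices whose determinants are taken are
$$i\big(\widehat D-\tanh(\sigma^-\tau)\big)\cosh(\sigma^-\tau)\sin\Theta\qquad\text{and}\qquad\big(\coth(\sigma^+\tau)-\widehat D\big)\sinh(\sigma^+\tau).$$
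They are singular by the maximality in (4). ∎

Call the system **odd-resonant** if there is $m\in\mathbb Z^n$ such that $\sum m_k\tau_k=0$ and $\sum m_k$ is odd.

**Lemma 5.** *If $e^{i\omega\tau}\to e^{i\Theta}$ along a sequence $\omega\to\infty$, then every zero of $z\mapsto\Delta(i\Theta+z\tau)$ satisfies $\Re z\le-\sigma$. Consequently, $\sigma\le\sigma^+$. If the system is not odd-resonant, then also $\sigma\le\sigma^-$.*

*Proof.* The first claim follows from (12), Lemma 4(c) and Hurwitz's theorem. By Kronecker's theorem, $I$ is always a limit point of $e^{i\omega\tau}$ as $\omega\to\infty$, and $-I$ is a limit point of $e^{2i\omega\tau}$ unless the system is odd-resonant. Now apply Lemma 4(b). ∎

The discrete phases have no such arithmetic obstruction.

**Lemma 6.** *For every $a>0$, there are frequencies $\omega_h$ such that $\omega_hh/2\in[a,2a]$ and $e^{2i\Theta_h(\omega_h)}\to-I$ as $h\to0$.*

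*Proof.* Regard $\vartheta$ as a vector in $\mathbb R^n$, and let
$$\mathcal L=\{m\in\mathbb Z^n:m\cdot\vartheta\equiv0\}.$$
Let $\pi_h$ be the image of normalized Lebesgue measure on $[a,2a]$ under the map $\nu\mapsto4\vartheta(\nu)/h\in(\mathbb R/2\pi\mathbb Z)^n$. Its Fourier coefficients are
$$\frac1a\int_a^{2a}e^{4i\,m\cdot\vartheta(\nu)/h}d\nu.$$

These equal $1$ for $m\in\mathcal L$. For $m\notin\mathcal L$, the function $m\cdot\vartheta$ is real analytic, and it is nonconstant because $\vartheta(0)=0$. It therefore has finitely many critical points in $[a,2a]$. Integration by parts away from them shows that the coefficient tends to zero. Hence $\pi_h$ converges weakly to the Haar measure of the group
$$\mathbb G=\{\theta:m\cdot\theta\in2\pi\mathbb Z\ \text{for all }m\in\mathcal L\}.$$

Every component of $\vartheta(\nu)$ has the same limit $\pi L/2$ as $\nu\to\infty$. Thus $\sum m_k=0$ for all $m\in\mathcal L$, and so $(\pi,\dots,\pi)\in\mathbb G$. Each neighborhood of this point therefore has positive $\pi_h$-measure for all small $h$. The claim follows from (10). ∎

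We consider two viscosity regimes. The first includes ORFD itself.

- **(V0)** $\epsilon_h=O(h^2)$. In this case, put $\sigma^*=\min\{\sigma,\sigma^-\}$.
- **(V1)** $\epsilon_h\to0$ and $\epsilon_h/h^{4/3}\to\infty$. In this case, put $\sigma^*=\sigma$.

**Theorem 2.** *Assume (H) and either (V0) or (V1), and let $D_h\to D$. Then*
$$\lim_{h\to0}\sigma_h=\sigma^*\quad\text{in }[0,\infty].$$
*Moreover, for every $0<s<\sigma^*$, there are $C_s,h_s>0$ such that all solutions of (3) satisfy*

$$
E_h(t)\le C_se^{-2st}E_h(0),\qquad t\ge0,\quad h<h_s.\tag{13}
$$

*Proof.* **Upper bound.** By (8), Hurwitz's theorem and Lemma 1, every eigenvalue of $\mathcal A$ is a limit of eigenvalues of $\mathcal A_h$. Thus $\limsup\sigma_h\le\sigma$.

Now assume (V0) and $\sigma^-<\infty$. Fix $a>0$ and take $\omega_h$ from Lemma 6. Every sequence of meshes has a subsequence on which Lemma 3 applies with
$$\nu\in[a,2a],\qquad \eta\le Ca^2,\qquad \cos\Theta=0.$$
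Let $s_\nu=\sup\{s\ge0:\tanh(s\tau^\nu)\le\widehat D\}$. Since $\tau^\nu\ge\tau/(1+Ca^2)$, we have $s_\nu\le(1+Ca^2)\sigma^-$.

By Lemma 4(b),(c), applied to $\tau^\nu$, the limit in (11) has an isolated zero at $z=-s_\nu-\eta$. Hurwitz's theorem gives eigenvalues of $\mathcal A_h$ whose real parts tend to this number. Therefore
$$\limsup\sigma_h\le(1+Ca^2)\sigma^-+Ca^2.$$
Letting $a\to0$ gives $\limsup\sigma_h\le\sigma^-$.

**Lower bound.** There is nothing to prove if $\sigma^*=0$, so fix $0<s<\sigma^*$. We claim that $(\lambda-\mathcal A_h)^{-1}$ exists and is uniformly bounded for $\Re\lambda\ge-s$ and small $h$.

Suppose not. Then, along a sequence $h\to0$, there are $\lambda=\lambda_h$ with $\Re\lambda\ge-s$ and solutions of (6) with
$$\|(u,V)\|=1,\qquad\|(f,g)\|\to0.$$
By conjugation, assume $\omega=\Im\lambda\ge0$. We pass to subsequences freely. Taking $\phi=V$ in (6) and separating real and imaginary parts gives

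$$
\Re\lambda+\langle D_hV_N,V_N\rangle+\epsilon\,\mathfrak k_h(V,V)=o(1),\qquad \omega\big[\mathfrak m_h(V,V)-\mathfrak k_h(u,u)\big]=o(1).\tag{14}
$$

Thus $\Re\lambda\to z\in[-s,0]$, and both dissipation terms are bounded.

Suppose first that $\lambda\to0$. Then $V=\lambda u-f$ gives $\mathfrak k_h(V,V)\to0$, so $\max|V_j|\to0$ by (5). Taking $\phi=u$ in (6) gives $\mathfrak k_h(u,u)\to0$, which contradicts the normalization. Hence we may assume $|\lambda|\ge c$.

If $\omega\to\infty$, then (14) gives $\mathfrak k_h(u,u)\to\frac12$, so $\mathfrak k_h(V,V)\ge c\omega^2$. Consequently, whether or not $\omega$ is bounded,

$$
\epsilon\omega^2\le C.\tag{15}
$$

In particular, $\epsilon\lambda\to0$ and $G$ is bounded, so Lemmas 1 and 2 apply. They give
$$\|r\|_h\to0,\qquad \|\bar y\|_h\ge c,\qquad |y_0|\ge c.$$
By Lemma 2, $y$ differs uniformly by $o(1)$ from the homogeneous solution with the same value $y_0$. The boundary condition at $x=L$ then gives $X_h(\lambda)b\to0$, where $b=T(0)^\top F_0$ satisfies $|b|\ge c$. Since $X_h(\lambda)$ is bounded by Lemma 2,

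$$
\chi_h(\lambda)\to0.\tag{16}
$$

Three cases remain.

*Case 1: $\omega$ is bounded.* By (8) and (16), $\mathcal A$ has an eigenvalue with real part $z\ge-s>-\sigma$. This is impossible.

*Case 2: $\omega\to\infty$ under (V0).* Since $\sigma^->0$, the matrix $D$ is positive definite. Hence (14) bounds $V_N$, and therefore $y_N$. Lemma 2 gives $(1+\nu_h)\|\bar y\|_h\le C$, so $\nu_h$ is bounded. Now (11) and (16) give
$$\Delta\big(i\Theta+(z+\eta)\tau^\nu\big)=0.$$
However, $(z+\eta)\tau^\nu\ge-s\tau$, and $s<\min\{\sigma^-,\sigma^+\}$ because $\sigma\le\sigma^+$. This contradicts Lemma 4(a).

*Case 3: $\omega\to\infty$ under (V1).* By (15),
$$h^2\omega^3\le C(h^{4/3}/\epsilon)^{3/2}\to0.$$
Thus $\nu_h\to0$, and $\Theta_h(\omega)=\omega\tau+o(1)$ by (10). Now (11) and (16) give $\Delta(i\Theta+(z+\eta)\tau)=0$, where $e^{i\omega\tau}\to e^{i\Theta}$. Lemma 5 yields $-s\le z+\eta\le-\sigma$, a contradiction.

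This proves the claim, and hence $\liminf\sigma_h\ge s$.

Finally, the Gearhart–Prüss theorem [19] states that a $C_0$-semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is bounded on $\Re\lambda>0$. Applying it to the orthogonal sum $\bigoplus_{h<h_s}e^{t(\mathcal A_h+s)}$ gives (13). ∎

**Remark 1.** The PDE satisfies $E(t)\le C_se^{-2st}E(0)$ for $0<s<\sigma$. Indeed, (12) and Lemma 5 bound $|\chi(\lambda)|$ from below for $|\Re\lambda|\le s$ and large $|\Im\lambda|$. In that region, the resolvent equation for $w=\mathcal T^{-1}y$ is $w'=(i\omega Z+O(1))w+\mathcal T^{-1}r$, whose propagators are bounded. So the resolvent of $\mathcal A$ is bounded on $\Re\lambda\ge-s$, and [19] applies.

## III. Retention and Loss of the Decay Rate

We say that the scheme *retains the decay rate* if $\sigma_h\to\sigma$. By Theorem 2, ORFD does so if and only if $\widehat D\ge\tanh(\sigma\tau)$. The following criteria do not require knowledge of $\sigma$.

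**Theorem 3.** *Assume (H) and (V0).*

*(a) If the system is not odd-resonant, then the scheme retains the decay rate for every $D$.*

*(b) The scheme is exponentially stable, uniformly for small $h$, if and only if $D$ is positive definite.*

*(c) Let $M,K$ be constant and $S=P=0$. Then $\lim\sigma_h=\min\{\sigma^-,\sigma^+\}$. If such a system is odd-resonant, there is a gain $D$ for which $\sigma>0$ but $\sigma_h\to0$.*

*Proof.* Part (a) follows from Theorem 2 and Lemma 5.

For (b), note that $\sigma^->0$ exactly when $D>0$. It remains to show that $D>0$ implies $\sigma>0$. An eigenfunction with imaginary eigenvalue dissipates no energy, so it has $y(L)=0$ and vanishes. Eigenvalues with $\Re\lambda\to0$ and $|\lambda|\to\infty$ would give $\Delta(i\Theta)=0$ by (12), contrary to Lemma 4(a).

In (c), we may take $T$ constant, and then $\chi(\lambda)=\Delta(\lambda\tau)$. Lemmas 4(a) and 5 give
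$$\min\{\sigma^-,\sigma^+\}\le\sigma\le\sigma^+,$$
which proves the formula.

Next, let $m$ be an odd relation, and let $\widehat D$ be the orthogonal projection onto $(1,\dots,1)^\perp$. Then $\sigma^-=0$, so $\sigma_h\to0$. Suppose that $\sigma=0$. Then there are eigenvalues, possibly repeated, with $e^{\lambda\tau}\to e^{i\Theta}$, and a vector $b\ne0$ with
$$\cos\Theta\,b+i\widehat D\sin\Theta\,b=0.$$
Take the inner product with $\sin\Theta\,b$. Its imaginary part gives $\widehat D\sin\Theta\,b=0$, and hence $\cos\Theta\,b=0$. So $\sin\Theta\,b$ is a nonzero multiple of $(1,\dots,1)$. Every $b_k$ is then nonzero, and $e^{2i\Theta}=-I$. Passing to the limit in $\prod_ke^{2m_k\lambda\tau_k}=1$ gives $-1=1$, a contradiction. ∎

Part (a) covers every single wave with $C^1$ coefficients, and every system (2) whose travel times lie outside countably many hyperplanes. Part (b) needs no restriction on the size or sign of the derivatives of the coefficients, unlike the multiplier estimates of [7], [8].

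The beam (1) is odd-resonant exactly under the hypothesis of Theorem 1. For these materials, the voltage feedback alone gives $\sigma>0$ but $\sigma_h\to0$. For all other materials, ORFD retains the decay rate for all $\xi_1,\xi_2\ge0$.

For an explicit example, let $\theta>0$ and take

$$
\rho=\mu=\theta^2,\qquad\alpha=\beta=\tfrac58,\qquad\gamma=\tfrac35,\qquad\xi_1=0,\qquad\xi_2=\tfrac23\theta.\tag{17}
$$

Then
$$\Lambda=\theta\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad T=\frac1{\sqrt{2\theta}}\begin{bmatrix}1&\sqrt2\\-1&\sqrt2\end{bmatrix},\qquad\widehat D=\frac13\begin{bmatrix}1&-\sqrt2\\-\sqrt2&2\end{bmatrix}.$$
With $q=e^{-2\lambda\theta L}$, we find $\chi(\lambda)=\frac16e^{3\lambda\theta L}(q^2+2q+3)$. Both roots have modulus $\sqrt3$, so

$$
\sigma=\frac{\ln3}{4\theta L},\qquad\sigma^-=0.\tag{18}
$$

The loss persists with two positive amplifiers. For $\xi_1>0$, the characteristic equation is a polynomial equation in $q$ of degree at most three, with coefficients continuous in $\xi_1$. As $\xi_1\downarrow0$, the PDE rate therefore tends to the value in (18), while $\sigma^-\to0$.

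The same example shows that the exponent $4/3$ is sharp.

**Theorem 4.** *Let $\epsilon_h\to0$. The scheme (3) retains the decay rate of every system (2) satisfying (H) if and only if $\epsilon_h/h^{4/3}\to\infty$. If this condition fails, the rate is already lost for a beam (1).*

*Proof.* Sufficiency is part of Theorem 2. Conversely, suppose that $\epsilon_h/h^{4/3}\to c_0<\infty$ along a subsequence. For the beam (17), choose
$$\omega=\theta^{-1}(\pi/L)^{1/3}h^{-2/3}+O(1)\qquad\text{with}\qquad\theta L\omega\in\tfrac{7\pi}{12}+2\pi\mathbb Z.$$
Then, modulo $2\pi$,
$$\Theta_h(\omega)=\omega\tau-\tfrac{L}{12}h^2\omega^3\Lambda^3+O(h^4\omega^5)\to\operatorname{diag}\big(\tfrac{7\pi}{12}-\tfrac{\pi}{12},\ \tfrac{14\pi}{12}-\tfrac{8\pi}{12}\big)=\tfrac\pi2I.$$
Lemma 3 applies with $\nu=0$ and $\eta=c_0(\pi/L)^{2/3}/(2\theta^2)$. By Lemma 4, the limit in (11) has an isolated zero at $z=-\eta$. Hence $\liminf\sigma_h\le\eta$. By (18), $\eta<\sigma$ when $\theta$ is large. ∎

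## IV. Optimization of Sensor Feedback Amplifiers

Let $\mathcal D$ be a closed set of symmetric nonnegative matrices that contains a positive definite one. The main example is the set of all $\operatorname{diag}(\xi_1,\dots,\xi_n)$ with $\xi_k\ge0$. We now display the dependence of the rates on $D$.

**Theorem 5.** *Assume (H) and either (V0) or (V1). For small $h$, the rate $\sigma_h$ has a maximizer $D_h^{\rm opt}$ in $\mathcal D$. These maximizers stay bounded, each of their limit points maximizes $\sigma^*$ over $\mathcal D$, and*
$$\max_{\mathcal D}\sigma_h\to\max_{\mathcal D}\sigma^*\quad\text{in }(0,\infty].$$
*If the system is not odd-resonant, or if (V1) holds, the limit points are optimal gains for the PDE and the limit is its optimal decay rate over $\mathcal D$.*

*Proof.* We first exclude large gains. Let $b$ be a unit eigenvector of $D$ for the eigenvalue $\|D\|$, and put $\phi_j=(j/N)b$. Then $\mathfrak m_h(\phi,\phi)+\mathfrak k_h(\phi,\phi)\le C_0$, with $C_0$ independent of $h$ and $D$. Suppose $\|D\|\ge C_0$, and consider the Hermitian form
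$$u\mapsto s^2\mathfrak m_h(u,u)+(1-\epsilon_hs)\mathfrak k_h(u,u)-s\langle Du_N,u_N\rangle.$$
It is positive definite at $s=0$, and nonpositive on $\phi$ at $s=C_0/\|D\|$. So it is singular at some $s\in(0,C_0/\|D\|]$, and $-s$ is then an eigenvalue of $\mathcal A_h$. Thus
$$\sigma_h(D)\le C_0/\|D\|.$$

For a positive definite $D_0\in\mathcal D$, Theorems 2 and 3(b) give $\sigma_h(D_0)\to\sigma^*(D_0)>0$. Hence, for small $h$, the continuous function $\sigma_h$ attains its maximum, and all maximizers lie in a fixed compact set.

If $D_h^{\rm opt}\to D_*$ along a subsequence, Theorem 2 gives, for every $D\in\mathcal D$,
$$\sigma^*(D_*)=\lim\sigma_h(D_h^{\rm opt})\ge\lim\sigma_h(D)=\sigma^*(D).$$
This proves the convergence statements. The last assertion holds because $\sigma^*=\sigma$ in both cases. ∎

## V. Comparison with Numerical Experiments

The computations in [1] use $L=1$, $\rho=6000$, $\mu=10^{-6}$, $\alpha=10^9$, $\gamma=10^{-3}$ and $\beta=10^{12}$. By Theorem 3(c), the ORFD rates tend to $\min\{\sigma^-,\sigma^+\}$, whatever the arithmetic of the speeds.

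For $\xi_2=10^6$ and the gains in Table I, the mechanical wave determines this minimum. Neglecting the very small coupling,
$$\min\{\sigma^-,\sigma^+\}\approx408.04\,\operatorname{artanh}\big(\min\{\xi_1/Z_1,\ Z_1/\xi_1\}\big),\qquad Z_1\approx2.4483\times10^6,$$
where $Z_1$ is the mechanical impedance. Table I compares this expression with the values in [1, Table II], whose columns we read as $\xi_1$ in accordance with the intervals marked there. The comparison is only an illustration and is not used in any proof.

**Table I.** Limiting and computed decay rates for $\xi_2=10^6$.

| $\xi_1$ | $10^5$ | $10^{5.5}$ | $10^6$ | $10^{6.5}$ | $10^7$ | $10^{7.5}$ |
|---|---|---|---|---|---|---|
| Limit formula | 16.7 | 53.0 | 177.0 | 420.6 | 102.0 | 31.7 |
| Computed in [1] | 17 | 53 | 177 | 421 | 101.9 | 31 |

## VI. Conclusions & Future Work

For the systems (2) under (H), the decay rate of ORFD converges to $\min\{\sigma,\sigma^-\}$. Away from odd resonances, the unfiltered scheme therefore recovers both the decay rate and the optimal amplifiers of the PDE. At an odd resonance, it can lose uniform exponential stability altogether. A vanishing viscosity repairs this throughout the class exactly when it dominates $h^{4/3}$.

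The analysis does not cover distributed damping, time discretization, or the discontinuous coefficients of serially connected beams. With distributed damping, the weights $(1+\nu^2\zeta_k^2)^{-1}$ in Lemma 3 would also act on the damping coefficient, so a different limit may appear even for a single wave. The order of convergence of $\sigma_h$ also remains open.
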